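\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ddef}{\stackrel{\Delta}{=}}
\newcommand{\tr}{\operatorname{trace}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Tenth Moment of Subsets of Real Equiangular Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note asks whether the moments of a Bernoulli-selected subset of an equiangular tight frame (ETF) of $n$ vectors depend on the frame, or only on its size. For real ETFs, the first nine moments depend only on the size. The tenth depends on one more number, the average sign of the product of the ten correlations among five frame vectors. If the aspect ratio is bounded away from $0$ and $1$, this number carries the entire frame dependence of every fixed moment, and of the capacity per vector, up to $O(n^{-2})$, and its effect is $O(n^{-3/2})$. Both the order nine and the exponent $3/2$ are sharp: for each $r\ge2$ not divisible by $4$, we construct real ETFs of equal size, with aspect ratio tending to $1/r$, whose $k$th moments differ by order $n^{-3/2}$ for every fixed $k\ge10$.
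\end{abstract}

\section{Finite-size computation of moments}

Let $F$ be an $m\times n$ unit-norm ETF with Gram matrix $G=F'F$, aspect ratio $\gamma=m/n<1$ and $n\ge5$. As in \cite{HZ}, put $x=\gamma^{-1}-1$, $s=(1-x)/(2\sqrt x)$ and
\[
S=\sqrt{\frac{n-1}{x}}\left(G-\frac1{2\gamma}I\right).
\]
This generalized conference matrix has three properties:
\begin{itemize}
\item[(i)] its diagonal entries equal $s\sqrt{n-1}$;
\item[(ii)] its other entries have modulus $1$, so they are $\pm1$ when $F$ is real;
\item[(iii)] it is Hermitian, and $S^2=(n-1)(1+s^2)I$.
\end{itemize}
Fix $0<p<1$ and select a subset by a diagonal matrix $P$ with independent Bernoulli($p$) entries. For a function $f$ define
\[
M_f(F)\Ddef\frac1nE\{\tr f(PGP)\}.
\]
The choice $f(\lambda)=\lambda^k$ gives the moment $m_k(F)$. The choice $f(\lambda)=\log(1+\sigma\lambda)$ gives the capacity per vector at signal-to-noise ratio $\sigma>0$.

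As $n\to\infty$, the moments approach those of the MANOVA law $\mu_{\gamma,p}$, which we normalize as the law of $PQP/\gamma$ for free projections $P,Q$ of traces $p,\gamma$. This was observed in \cite{HZG17} and proved for real ETFs with $\gamma=1/2$ in \cite{MMP}. The general case was reduced to a recursion in \cite{HZ} and proved in \cite{K}. At finite $n$, the values of $m_k$ for $k\le4$ were found in \cite{HZG18}, and they are the same for all ETFs of a given size. We ask how far this agreement goes, and what replaces it when it ends.

For a real ETF, the answer involves the single number
\[
\kappa(F)\Ddef\binom n5^{-1}\sum_{\substack{K\subset[n]\\|K|=5}}\ \prod_{\{a,b\}\subset K}S_{a,b}.
\]
The continuous part of $\mu_{\gamma,p}$ is supported on $[\alpha-2\beta,\alpha+2\beta]\subset[0,1/\gamma]$, where $\alpha=1-p+px$ and $\beta=\sqrt{xp(1-p)}$. Denote the Chebyshev coefficients of $f$ on this interval by
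\[
\hat f_j\Ddef\frac1{2\pi}\int_0^{2\pi}f(\alpha+2\beta\cos\theta)\cos(j\theta)\,d\theta .
\]

\begin{theorem}\label{T1}
If $F$ and $\tilde F$ are real $m\times n$ ETFs, then $m_k(F)=m_k(\tilde F)$ for $k\le9$, and
\[
m_{10}(F)-m_{10}(\tilde F)=22\,\beta^{10}\,\frac{(n-2)(n-3)(n-4)}{(n-1)^4}\,\bigl(\kappa(F)-\kappa(\tilde F)\bigr).
\]
\end{theorem}

\begin{theorem}\label{T2}
Fix $0<\delta<1/2$ and a function $f$ analytic in a complex neighborhood of $[0,1/\delta]$. Every real ETF with $\delta\le\gamma\le1-\delta$ satisfies $\kappa(F)=O(n^{-1/2})$ and
\begin{equation}\label{main}
M_f(F)=\int f\,d\mu_{\gamma,p}+\frac1n\Bigl(\hat f_4+\sum_{i\ge3}(i+1)\hat f_{2i}\Bigr)+\frac{22\,\hat f_{10}}{n}\,\kappa(F)+O(n^{-2}).
\end{equation}
The implied constants depend only on $p$, $\delta$ and $f$.
\end{theorem}

\begin{theorem}\label{T3}
Let $r\ge2$ be an integer not divisible by $4$. There are $c>0$ and an infinite sequence of sizes $(m,n)$, with $m/n\to1/r$, such that for every real $\eta$ with $|\eta|\le c\,n^{-1/2}$ some real $m\times n$ ETF has
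\[
\kappa(F)=\eta+O(n^{-1}).
\]
The constants depend only on $r$. The same holds for the sizes $(n-m,n)$.
\end{theorem}

For $f(\lambda)=\lambda^k$, the number $\hat f_j$ is the coefficient of $z^j$ in $(\alpha+\beta z+\beta/z)^k$. It is positive for $j\le k$, and $\hat f_k=\beta^k$. Taking $\eta=\pm c\,n^{-1/2}$ therefore gives pairs of real ETFs of equal size with
\[
m_k(F)-m_k(\tilde F)=\Theta(n^{-3/2})\qquad\text{for every fixed $k\ge10$ and $0<p<1$}.
\]
Other choices of $\eta$ give every exponent between $3/2$ and $2$. This contrasts with a Haar-random frame, whose expected moments are rational functions of $m$ and $n$ \cite{CS} and so expand in integer powers of $1/n$.

For the capacity, $\hat f_{10}=-\zeta^{10}/10$, where $\zeta\in(0,1)$ solves $\zeta+1/\zeta=(1+\sigma\alpha)/(\sigma\beta)$. So, up to the error in \eqref{main}, real ETFs of one size have a single ranking. A smaller $\kappa$ lowers each moment from the tenth on and raises the capacity, at every fixed $p$ and $\sigma$. We do not determine the best constant in the bound $\kappa=O(n^{-1/2})$.

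Following \cite{K}, we work with the centered moments
\[
\tau_j\Ddef E\{\tr\,(YU)^j\},\qquad Y=\frac{P-pI}{\sqrt{p(1-p)}},\qquad U=\frac{G-I}{\sqrt x}.
\]
The deviation of $m_k$ from its limit is expressed there through the $\tau_j$ by a recursion. We use this relation in the following closed form.

\begin{lemma}\label{L1}
For every real or complex ETF and every polynomial $f$,
\[
M_f(F)=\int f\,d\mu_{\gamma,p}+\frac1n\sum_{j\ge1}\hat f_j\,\tau_j .
\]
\end{lemma}

As in \cite{MMP,HZ}, we expand $\tau_j$ over the partitions $\pi$ of the cyclically ordered set of \emph{positions} $[j]$. Let $G_\pi$ be the connected multigraph whose vertices are the $t$ blocks of $\pi$, with an edge between the blocks of $i$ and $i+1$ for each position $i$. Since $E\,Y=0$ and $U$ has zero diagonal, $\pi$ contributes only if it has no singleton and $G_\pi$ has no loop. Call such a partition \emph{admissible}; it has $t\le j/2$.

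For a real ETF, two parallel edges cancel by (ii). Let $O_\pi$ be the simple graph on the blocks of $\pi$ that keeps the edges of odd multiplicity in $G_\pi$. All its degrees are even. For a simple graph $H$ on $t\le n$ vertices, let $d(H)$ be the average of $\prod_{uy\in H}S_{a(u),a(y)}$ over all injective maps $a$ from the vertices to $[n]$. Thus $\kappa=d(K_5)$. With $(n)_t=n(n-1)\cdots(n-t+1)$ and $\rho_i=E\{Y_{1,1}^i\}$, we get for real ETFs
\begin{equation}\label{tau}
\tau_j=\sum_{\substack{\pi\ \text{admissible}\\ t\le n}}\ \Bigl(\prod_{B\in\pi}\rho_{|B|}\Bigr)\frac{(n)_t}{(n-1)^{j/2}}\;d(O_\pi).
\end{equation}
In the notation of \cite{HZ}, $V_n(\pi)=n^{-j/2-1}(n)_t\,d(O_\pi)$. Admissible partitions are crossing, so \eqref{tau} consists of terms that vanish in the limit taken there.

\begin{lemma}\label{L2}
Let $F$ be real, let $H$ be a simple graph on $t\le n$ vertices, and put $\epsilon=\|S\|/\lfloor n/t\rfloor$.
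\begin{itemize}
\item[(a)] If all degrees are even, $t\le5$ and $H\ne K_5$, then $d(H)$ depends only on $m$ and $n$.
\item[(b)] If $H$ has an induced matching with $\nu$ edges, then $|d(H)|\le\epsilon^\nu$.
\item[(c)] If some component of $H$ is not a complete graph, then $|d(H)|\le\epsilon^2$.
\end{itemize}
\end{lemma}

Part (a) is the frame version of a classical fact: the parameters of a strongly regular graph, together with its number of $4$-cliques, determine all its four-vertex subgraph counts \cite{HH}. Parts (b) and (c) are expander mixing arguments.

To treat functions $f$ other than polynomials, we also need to count partitions, which we do by an encoding in the spirit of \cite{FK}. Let $e(\pi)=j-2t$, let $\nu(\pi)$ be the largest size of an induced matching in $O_\pi$, and put $h(\pi)=e(\pi)+\nu(\pi)$.

\begin{lemma}\label{L3}
For $j\ge5$ and $h\ge1$, at most $(2j)^{312h}$ admissible partitions of $[j]$ have $h(\pi)=h$.
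\end{lemma}

We list the lowest orders ahead of the proofs. By \eqref{tau},
\[
\tau_1=\tau_2=\tau_3=\tau_5=0,\qquad \tau_4=\frac n{n-1},\qquad \tau_6=\frac{n\,\bigl(4(n-2)+\rho_3^2\bigr)}{(n-1)^2}.
\]
Write $m_k^\infty$ for the moments of $\mu_{\gamma,p}$. Then $m_k=m_k^\infty$ for $k\le3$, and
\begin{align*}
m_4&=m_4^\infty+\frac{\beta^4}{n-1},\\
m_5&=m_5^\infty+\frac{5\alpha\beta^4}{n-1},\\
m_6&=m_6^\infty+\frac{15\alpha^2\beta^4+6\beta^6}{n-1}+\beta^6\,\frac{4(n-2)+\rho_3^2}{(n-1)^2}.
\end{align*}
The first line agrees with \cite{HZG18}.

For $k\le5$ these values hold for complex ETFs too, because only partitions with two blocks occur. At $k=6$ the pattern $123123$ contributes $\sum(S_{a,b}S_{b,c}S_{c,a})^2$, summed over distinct $a,b,c$. This is less than its value $(n)_3$ for real frames as soon as one triple product is not real. So Theorem~\ref{T1} needs the assumption that the frames are real.

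\begin{proof}[Proof of Lemma~\ref{L1}]
Regard $p$ and $\gamma$ as parameters. For any two orthogonal projections $P,Q$ on a finite-dimensional space, put $G=Q/\gamma$, define $Y,U$ as above, and let
\[
\Psi(P,Q)=\tr f(PGP)-\sum_{j\ge1}\hat f_j\tr\,(YU)^j .
\]
This quantity is additive over direct sums. By Jordan's lemma \cite{Hal}, the pair $(P,Q)$ is a direct sum of one-dimensional pairs and of two-dimensional pairs in which both projections have rank one.

In a two-dimensional pair, $PGP$ has eigenvalues $0$ and $\lambda=\tr PG$. The matrix $YU=(P-pI)(G-I)/\beta$ has determinant $1$ and trace $(\lambda-\alpha)/\beta$. Hence
\[
\tr\,(YU)^j=2T_j\Bigl(\frac{\lambda-\alpha}{2\beta}\Bigr),
\]
where $T_j$ is the Chebyshev polynomial. It follows that $\Psi=f(0)+\hat f_0$, whatever $\lambda$ is.

Applying this to diagonal $2\times2$ projections shows that the one-dimensional pairs satisfy
\[
\Psi(1,1)+\Psi(0,0)=\Psi(1,0)+\Psi(0,1)=f(0)+\hat f_0 .
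\]
So there are constants $A_0,A_1,A_2$, depending only on $f,p,\gamma$, such that $\Psi(P,Q)=A_0\tr I+A_1\tr P+A_2\tr Q$ for all pairs. For the ETF, $Q=\gamma G$ is a projection, and $E\,\Psi/n=A_0+A_1p+A_2\gamma$.

To identify this number, take large independent Haar-distributed projections whose normalized traces tend to $p$ and $\gamma$. They are asymptotically free (see \cite[Theorem 1.4 and Section 2.1]{K}). The normalized expected trace of $(YU)^j$ therefore tends to $0$, and that of $f(PGP)$ tends to $\int f\,d\mu_{\gamma,p}$. Hence $A_0+A_1p+A_2\gamma=\int f\,d\mu_{\gamma,p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
(a) We use induction on $t$. A graph without edges has $d=1$. Since $H\ne K_5$, some vertex $y$ has degree $0$ or $2$, and a vertex of degree $0$ can be deleted. If $y$ has neighbors $u,w$, fix the other $t-1$ indices and sum over the remaining values of $a(y)$. By (i) and (iii),
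\[
\sum_{a(y)}S_{a(u),a(y)}S_{a(y),a(w)}=-2s\sqrt{n-1}\,S_{a(u),a(w)}-\sum_{z\ne y,u,w}S_{a(u),a(z)}S_{a(z),a(w)},
\]
where $z$ runs over vertices of $H$. Each term replaces the path $uyw$ by another path from $u$ to $w$. After parallel edges cancel, we have a graph with even degrees on $t-1\le4$ vertices. The coefficients depend only on $m$ and $n$, so the induction applies.

(b) Put $q=\lfloor n/t\rfloor$. A uniform injective map can be generated in two steps. First choose $t$ disjoint $q$-subsets of $[n]$ at random, one for each vertex. Then choose each index independently and uniformly from its subset.

Fix the subsets and all indices outside the matching. Since the matching is induced, the remaining average is, up to sign, a product of $\nu$ factors $q^{-2}\phi'S_1\psi$. Here $S_1$ is a $q\times q$ submatrix of $S$ and $\phi,\psi$ are sign vectors. Each factor has modulus at most $\|S\|/q=\epsilon$.

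(c) A connected graph that is not complete contains a path $uyw$ with $u,w$ non-adjacent. Generate the map as in (b), and fix everything except these three indices. The remaining average is $\pm q^{-3}\phi'S_1DS_2\psi$, where $S_1,S_2$ are submatrices of $S$ and $D$ is a diagonal sign matrix. Its modulus is at most $\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
For $j\le10$ an admissible partition has $t\le5$. By Lemma~\ref{L2}(a), its term in \eqref{tau} is the same for $F$ and $\tilde F$ unless $O_\pi=K_5$. That requires $j=10$ and $G_\pi=K_5$. In this case all blocks have size two, and $\rho_2=1$.

These partitions correspond to Euler circuits of $K_5$. There are $24$ regular tournaments on five labelled vertices, and each has $11$ spanning arborescences with a given root. The BEST theorem thus gives the known count of $264$ directed circuits. Choosing the first edge and forgetting the vertex labels leaves $264\cdot10/5!=22$ partitions. Therefore $\tau_j(F)=\tau_j(\tilde F)$ for $j\le9$, and
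\[
\tau_{10}(F)-\tau_{10}(\tilde F)=22\,\frac{(n)_5}{(n-1)^5}\bigl(\kappa(F)-\kappa(\tilde F)\bigr).
\]
Lemma~\ref{L1} with $f(\lambda)=\lambda^k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
Write $e=e(\pi)$ and $\nu=\nu(\pi)$. Call a block \emph{plain} if it has size two and is joined in $G_\pi$ to exactly two neighbors, by two edges each. Let $g$ be the number of positions in non-plain blocks. Since $h\ge1$, we have $g>0$.

We first bound $g$. The blocks of size at least three contain at most $3e$ positions, so at most $6e$ blocks of size two are adjacent to them. Call the remaining non-plain blocks of size two \emph{candidates}. Let $O'$ be the subgraph of $O_\pi$ induced on the blocks of size two; its degrees are at most $4$. No candidate is isolated in $O'$. Otherwise its four edges would all go to one block of size two, which forces $j=4$.

Pick a candidate and an edge of $O'$ at it. Discard all candidates within distance $2$ in $O'$ of the ends of this edge, and repeat. Each round discards at most $2+6+18=26$ candidates, and the chosen edges form an induced matching. So there are at most $26\nu$ candidates, and
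\[
g\le3e+2(6e+26\nu)\le52h .
\]

The closed walk $1,2,\dots,j$ visits each plain block twice. Either both visits pass from one neighbor to the other, or both return to the neighbor they came from. Call the block \emph{straight} in the first case and \emph{turning} in the second.

The plain blocks form paths of double edges, attached at both ends to non-plain blocks. Each path uses four of the $2g$ edge ends at non-plain blocks, so there are at most $g/2$ paths. A path contains at most one turning block, because the walk could never leave the segment between two consecutive ones. Hence the set $Z$ of positions outside straight blocks satisfies $1\le|Z|\le2g\le104h$.

For $i\notin Z$, let $i^*$ be the other position in its block. Suppose $i,i+1\notin Z$. Both blocks are straight, so the second edge between them joins $i^*$ to $(i+1)^*$. Thus $(i+1)^*=i^*\pm1$. Since $i\mapsto i^*$ is injective, the sign is constant along each of the at most $|Z|$ arcs of $[j]\setminus Z$.

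So $\pi$ is determined by three items: the set $Z$, the partition of $Z$, and the list giving for each arc its sign and the partner of its first position. Each item has at most $(2j)^{104h}$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We may assume that $n$ is large. Below, $C$ denotes constants depending only on $p$ and $\delta$. By (iii), $\|S\|\le C\sqrt n$, so Lemma~\ref{L2}(b) gives $\kappa=O(n^{-1/2})$.

Put $c_4=1$, $c_j=j/2+1$ for even $j\ge6$, and $c_j=0$ otherwise. We claim that, uniformly in $j\le J\Ddef\lfloor\log^2n\rfloor$,
\begin{equation}\label{claim}
\tau_j=c_j+22\,\kappa\,\mathbf 1_{\{j=10\}}+O(j^{626}/n).
\end{equation}
For $j\le5$ this follows from the values listed above, so let $j\ge6$. Since $|\rho_i|\le C^{i-2}$ and $(n)_t\le2(n-1)^t$, Lemma~\ref{L2}(b) bounds the term of $\pi$ in \eqref{tau} by $2(Cj/\sqrt n)^{h(\pi)}$. By Lemma~\ref{L3}, the terms with $h\ge2$ add up to at most
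\[
2\sum_{h\ge2}\bigl(Cj^{313}/\sqrt n\bigr)^h=O(j^{626}/n).
\]
Two cases remain.

Case I is $h=0$. All blocks have size two and all multiplicities are even, so $j$ is even and $G_\pi$ is a doubled cycle on $j/2$ vertices. As in the proof of Lemma~\ref{L3}, at most one block is turning. If none is, the walk goes around the cycle twice, which gives one partition. If one is, the walk goes around once and then back, and the turning block $\{i,i+j/2\}$ can be chosen in $j/2$ ways. Each of these $c_j$ terms equals $1+O(j^2/n)$.

Case II is $h=1$. The number of edges of $O_\pi$ has the parity of $j$, which is the parity of $e$. This excludes $e=1$, $\nu=0$. So $e=0$ and $\nu=1$, and $O_\pi$ has exactly one component with edges.

If that component is not complete, Lemma~\ref{L2}(c) bounds the term by $Cj^2/n$. By Lemma~\ref{L3}, all such terms add up to $O(j^{314}/n)$. If the component is complete, it is $K_3$ or $K_5$, because its degrees are even and at most $4$. Parity excludes $K_3$. A copy of $K_5$ uses all the edges of $G_\pi$ at its five vertices, so connectedness gives $G_\pi=K_5$ and $j=10$. These $22$ terms add up to $22\kappa+O(1/n)$, which proves \eqref{claim}.

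Since $f$ is analytic, some polynomial of degree $J$ approximates it on $[0,1/\delta]$ with an error that is exponentially small in $J$, hence smaller than any fixed power of $1/n$. Replacing $f$ by this polynomial changes $M_f$, $\int f\,d\mu_{\gamma,p}$ and each $\hat f_j$ by at most that error. Lemma~\ref{L1} and \eqref{claim} therefore give
\[
M_f(F)=\int f\,d\mu_{\gamma,p}+\frac1n\sum_{j=1}^J\hat f_j\,\tau_j+O(n^{-2}).
\]
By analyticity, $\hat f_j$ decays geometrically in $j$, uniformly for $\gamma\in[\delta,1-\delta]$. Substituting \eqref{claim} yields \eqref{main}.
\end{proof}

\section{Construction of frames with different moments}

Theorem~\ref{T3} requires a special design. For example, the Paley ETFs over prime fields have $\kappa=O(1/n)$, by the count of $4$-cliques in \cite{EPS}.

We use the Steiner ETFs of \cite{GS,FMT}. That construction leaves a labelling free at each point, and freedom of this kind is a known source of non-isomorphic strongly regular graphs \cite{FDF}. Five points in general position turn out to contribute to $\kappa$ only if their labels satisfy five linear equations. We choose the labels so that, for a positive fraction of the $5$-tuples, the five equations coincide.

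\begin{proof}[Proof of Theorem~\ref{T3}]
All constants in this proof depend only on $r$.

\emph{The frames.} Let $N=2^D$ be large and congruent to $1$ modulo the odd part of $r$. Put $R=N-1$ and $v=(r-1)R+1$. If $r$ is even, then so is $v$. Since $4\nmid r$, it follows that $r\mid vR$.

Wilson's theorem \cite{W} states that for all large $v$ with $(r-1)\mid(v-1)$ and $r(r-1)\mid v(v-1)$, there is a set $X$ of $v$ points with a family of $r$-subsets, called lines, such that any two distinct points lie on exactly one line. Our $v$ satisfies these conditions, and each point then lies on $R$ lines.

For each point $a$, choose a bijection $\ell_a$ from the lines through $a$ to $\mathbb F_2^D\setminus\{0\}$. For each incidence $a\in L$, choose a sign $\varepsilon_{a,L}$. Index the rows of $F$ by the lines and its columns by $X\times\mathbb F_2^D$, and set
\[
F_{L,(a,i)}=\begin{cases}R^{-1/2}\,\varepsilon_{a,L}\,(-1)^{i\cdot\ell_a(L)},&a\in L,\\0,&a\notin L.\end{cases}
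\]
The rows are orthogonal and have equal norms. The columns have unit norm and inner products $\pm1/R$. So $F$ is a real ETF with $m=vR/r$ and $n=vN$. In particular $m/n\to1/r$, and both $v$ and $N$ are of order $\sqrt n$.

The entry of $S$ between two different columns with the same point is $-1$. For distinct points $a,b$ on the line $L$,
\begin{equation}\label{entry}
S_{(a,i),(b,i')}=\varepsilon_{a,L}\,\varepsilon_{b,L}\,(-1)^{i\cdot\ell_a(L)+i'\cdot\ell_b(L)}.
\end{equation}

\emph{A formula for $\kappa$.} Draw five columns $(a_y,i_y)$, $y\in\mathbb Z_5$, independently and uniformly. Multiply the ten entries of $S$ between them, using $-1$ for a repeated column. A repetition has probability $O(1/n)$, so the expected product is $\kappa+O(1/n)$.

Let $\Phi\in[-1,1]$ be the conditional expectation of the product given the five points. Let $L_{yz}$ be the line through $a_y$ and $a_z$, when they are distinct. If $a_y$ differs from the other four points, averaging \eqref{entry} over $i_y$ shows that $\Phi=0$ unless
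\begin{equation}\label{relation}
\sum_{z\ne y}\ell_{a_y}(L_{yz})=0 .
\end{equation}

Call the tuple of points \emph{degenerate} if three of its entries lie on one line; this includes the tuples with a repeated point. For three given indices, this event has probability $O(1/v)$. Fix such three points and let $y,z$ be the other two indices. With conditional probability $1-O(1/v)$, the point $a_y$ differs from the other four. In that case, given $a_y$, equation \eqref{relation} determines the line $L_{yz}$ and leaves at most $r-1$ choices of $a_z$. So the degenerate tuples contribute $O(v^{-2})=O(1/n)$. Consequently
\begin{equation}\label{kappa}
\kappa(F)=\frac1{v^5}\sum\ \prod_{y\in\mathbb Z_5}\prod_{z\ne y}\varepsilon_{a_y,L_{yz}}+O(1/n),
\end{equation}
where the sum is over the non-degenerate tuples that satisfy \eqref{relation} for all five values of $y$. The error is uniform in the labels and signs. The $20$ signs in each term belong to distinct incidences.

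\emph{The labels.} Since $v\ge N$, we can choose five disjoint classes $X_y\subset X$, $y\in\mathbb Z_5$, of $N/8$ points each. Identify each class with $\mathbb F_2^{D-3}$ by a bijection $a\mapsto\bar a$. Let $w_1,\dots,w_4$ be the four vectors of $\mathbb F_2^3$ with first coordinate $1$; their sum is zero.

Mark one pair of points on every line. Call a marked pair \emph{active} if its points lie in two different classes, and call its two incidences with that line active too. For an active pair $a\in X_y$, $b\in X_{y+u}$ on the line $L$, where $u\in\{1,2,3,4\}$, set
\[
\ell_a(L)=\begin{cases}(w_1,\ \bar a+\bar b),&u=1,\\(w_u,\ \bar b),&u=2,3,4.\end{cases}
\]
The same rule, with the roles of $a$ and $b$ exchanged, defines $\ell_b(L)$. For fixed $a$ these labels are nonzero and distinct, so they extend to a bijection $\ell_a$.

Suppose that all ten pairs of a tuple are active. Then the tuple has one point in each class. It is non-degenerate, because a line has only one marked pair. At each of its five points, \eqref{relation} becomes the same equation
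\begin{equation}\label{zero}
\bar a_0+\bar a_1+\bar a_2+\bar a_3+\bar a_4=0 .
\end{equation}
Let $T$ be the number of solutions of \eqref{zero} in $X_0\times\dots\times X_4$ whose ten pairs are all active.

Equation \eqref{zero} has $(N/8)^4$ solutions in $X_0\times\dots\times X_4$. Only $O(N^3)$ of them are degenerate: there are $O(N^2)$ collinear triples, and a fourth point determines the fifth. Choose the marked pairs independently and uniformly. The ten pairs of a non-degenerate solution lie on ten different lines, so they are all marked with probability $\binom r2^{-10}$. Hence some marking has $T\ge c_1N^4$ with $c_1>0$. Fix such a marking and its labels.

\emph{The signs.} Give the inactive incidences independent uniform signs. A pair that is not active has an inactive incidence with its line. So every term of \eqref{kappa} that contains such a pair has mean zero.

If all active incidences receive the sign $+1$, then \eqref{kappa} gives
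\[
E\,\kappa=5!\,T/v^5+O(1/n).
\]
Now change the sign to $-1$ at the $X_0$ end of each active pair between $X_0$ and $X_1$. Every surviving term contains exactly one such incidence, so
\[
E\,\kappa=-5!\,T/v^5+O(1/n).
\]
Since $T/v^5$ is at least a constant times $n^{-1/2}$, there is $c>0$ such that, for large $N$, one choice of signs has $\kappa\ge c\,n^{-1/2}$ and another has $\kappa\le-c\,n^{-1/2}$.

Pass from the first choice to the second by changing one sign at a time. Every intermediate frame is a real $m\times n$ ETF. One change affects $2(r-1)N^2$ entries of $S$, which is a fraction $O(1/n)$ of them, so it moves $\kappa$ by $O(1/n)$. Thus every $\eta$ with $|\eta|\le c\,n^{-1/2}$ is reached to within $O(1/n)$.

Finally, the Naimark complement of $F$ is a real $(n-m)\times n$ ETF whose matrix is $-S$. It has the same $\kappa$, since each product has ten factors.
\end{proof}

\end{document}
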